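# Model Selection Among Many Models: The Exact Value of Unlabeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the logarithm of the number of models is comparable to the sample size, a selection rule cannot always find a model as good as the best one. We determine exactly how much must be lost, as a function of the numbers of models, labeled points and unlabeled points. For any continuous loss on compact spaces, and with no assumption on the distribution, the answer is a variational formula in four random variables. For Gaussian least squares it is explicit. With $M$ models, $n$ labels and abundant unlabeled data, the minimax approximation ratio is asymptotically $(1-\sqrt{1-M^{-2/n}})^{-1}$. When the ratio is close to one, $N$ unlabeled points are worth $nN/(n+N)$ labels. A penalty computed from the covariance matrix of each model separately obtains none of this gain.

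**Keywords:** model selection, non-nested regression, unlabeled data, minimax approximation ratio

## 1. Introduction

Suppose that $M$ sets of functions $\mathcal F_1,\dots,\mathcal F_M$ are available for predicting $y$ from $x$. The risk of a function is $R(f)=EL(y,f(x))$. From $n$ independent examples one computes in each model the minimizer $\hat f_m$ of the empirical risk $R_{emp}$. It remains to choose an index $\hat m$, possibly with the help of $N$ unlabeled inputs, for which the approximation ratio

$$\frac{R(\hat f_{\hat m})}{\min_m R(\hat f_m)}\tag{1}$$

is small.

For nested linear models, Chapelle, Vapnik and Bengio (2002) proposed to multiply the training error of a model of dimension $d$ by

$$\Big(1-\frac dn\Big)^{-1}\Big(1+\frac{\operatorname{trace}(C_{emp}^{-1}\tilde C)}{n}\Big).\tag{2}$$

Here $C_{emp}$ and $\tilde C$ are the covariance matrices of the basis functions on the labeled and unlabeled points. This is their DEE method. They left two questions open. What happens when the models are numerous and not nested, so that the selection itself overfits? And are real unlabeled data needed, or can they be replaced by points generated from the training inputs?

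On the first question, Leeb (2008) showed for Gaussian data that generalized cross-validation is asymptotically as good as the best model when $\ln M=o(n)$. For larger collections this is impossible. Verzelen (2012) proved that the minimax risk of subset regression then grows exponentially in $(\ln M)/n$, with an exponent known up to constants. Kawakita and Takeuchi (2017) revised the derivation of (2) and proposed variants of it.

The second question has mostly been studied through orders of magnitude. Ben-David, Lu and Pál (2008) showed that knowing the input distribution saves only a constant factor for some simple classes. Darnstädt, Simon and Szörényi (2013) and Golovnev, Pál and Szörényi (2019) constructed classes where it saves more. Göpfert et al. (2019) studied when a finite unlabeled sample changes the rate. Leading constants are known in well-specified parametric families (Zhu, 2020). We know of no earlier exact trade-off between models, labels and unlabeled points when all the models may be wrong.

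This article gives that trade-off. Section 2 states it for general losses and for Gaussian least squares, and shows that no rule can improve on it. Section 3 constructs a rule which attains it for every collection of models, whatever the dependence between them. Like (2), the rule compares the labeled inputs with the unlabeled ones. It does so jointly for each candidate and a bounded number of other fitted models. Section 4 evaluates the gain in several cases.

## 2. Risk of the selected model

Write $R_m=\inf_{f\in\mathcal F_m}R(f)$ and $R_*=\min_mR_m$. A *problem* is a distribution $P$ of $(x,y)$ together with a collection of $M$ models. A *rule* computes $\hat m$, possibly at random, from the collection and the two independent samples. Empirical minimizers are assumed to exist, and the usual measurability conditions are understood. We let $n\to\infty$ with

$$\frac{\ln M}{n}\to\gamma\in(0,\infty),\qquad \frac Nn\to\nu\in[0,\infty],\qquad 1\le d=o(n),\tag{3}$$

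where $d$ bounds the dimension of each model. Dimensions proportional to $n$ are considered at the end of Section 3. "With high probability" means with probability tending to one, uniformly over the problems considered.

There are two settings.

*Bounded setting.* Labels and predictions lie in fixed compact metric spaces $\mathcal Y$ and $\mathcal W$, and $L\ge0$ is continuous. Each family $\{L(y,f(x)):f\in\mathcal F_m\}$ has VC dimension at most $d$. The input space and $P$ are arbitrary.

*Gaussian setting.* The loss is quadratic and each $\mathcal F_m$ is a linear space of dimension at most $d$. The label and all the basis functions are jointly centered Gaussian, with arbitrary unknown covariance, and $R_*>0$. The independence assumption behind (2) holds exactly in this setting.

### 2.1. The two formulas

Let $\mathrm{KL}$ denote relative entropy and $I$ mutual information. We use the conventions $\infty\cdot0=0$ and $\inf\emptyset=\infty$. For $0\le r<s$, define

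$$\mathcal C_\nu(r,s)=\inf\Big\{I(Y;W\mid U)+(1+\nu)\,E\,\mathrm{KL}\big(P_{W|U}\,\|\,P_{W'|U}\big)\Big\}.\tag{4}$$

The infimum is over random variables $Y\in\mathcal Y$, $W,W'\in\mathcal W$, and $U$ in any Polish space, such that

$$W'\text{ and }Y\text{ are independent given }U,\qquad EL(Y,W)\le r,\qquad EL(Y,W')\ge s.$$

One may think of $W$ as the prediction of the good model, of $W'$ as that of a bad one, and of $U$ as what the models have in common. The good model stands out through its relation to the label, which only labeled points reveal. It also stands out through its own distribution, which all points reveal.

**Theorem 1.** *Consider the bounded setting, with $0\le r<s$.*

*(i) If $\gamma<\mathcal C_\nu(r,s)$, there is a rule which gives $R(\hat f_{\hat m})<s$ with high probability on all problems with $R_*\le r$.*

*(ii) If $\gamma>\mathcal C_\nu(r,s)$, then for every rule there are problems with $R_*\le r$ on which $R(\hat f_{\hat m})\ge s$ with high probability. Each model can be a single function.*

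For the Gaussian setting, let $\rho>1$, put $\theta=1/\rho$, and define

$$\mathcal G_\nu(\rho)=\frac12\min_{\theta\le a\le1}\Big\{(1+\nu)(a-1-\ln a)+\ln\frac{a}{\theta(a+1-\theta)}\Big\}.\tag{5}$$

This is a continuous function of $\rho$ which increases strictly from $0$ to $\infty$. Let $\rho^*(\gamma,\nu)$ be the solution of $\mathcal G_\nu(\rho)=\gamma$.

**Theorem 2.** *Consider the Gaussian setting.*

*(i) If $\rho>\rho^*(\gamma,\nu)$, there is a rule which gives $R(\hat f_{\hat m})<\rho R_*$ with high probability on all problems.*

*(ii) If $1<\rho<\rho^*(\gamma,\nu)$, then for every rule there are problems on which $R_{\hat m}>\rho\min_mR(\hat f_m)$ with high probability. Each model can have dimension one.*

Since $R(\hat f_m)\ge R_m$, the number $\rho^*$ is the minimax value, in probability, both of (1) and of $R_{\hat m}/R_*$. When $\nu=\infty$, part (ii) of each theorem holds even for rules that are given the distribution of $x$.

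We will use another expression for (5). For a positive definite $2\times2$ matrix $\Gamma$ and a number $\tilde a>0$, put

$$J(\Gamma,\tilde a)=\tfrac12(\operatorname{trace}\Gamma-2-\ln\det\Gamma)+\tfrac\nu2(\tilde a-1-\ln\tilde a),$$

and put $J=\infty$ elsewhere. Then

$$\mathcal G_\nu(\rho)=\min\{J(\Gamma,\Gamma_{22}):\ \Gamma_{11}=1,\ \lambda_{\min}(\Gamma)\le\theta\}.\tag{6}$$

To see this, write $a=\Gamma_{22}$ and $b=\Gamma_{12}$. The eigenvalue constraint is $b^2\ge(1-\theta)(a-\theta)$, and

$$2J=(1+\nu)(a-1-\ln a)+\ln\frac a{a-b^2}.$$

On $a\le\theta$ the best choice is $a=\theta$, $b=0$. For $a\ge\theta$ the best $b$ gives $a-b^2=\theta(a+1-\theta)$, and both terms then increase on $a\ge1$. This proves (6), and shows that the minimizer has smallest eigenvalue $\theta$.

### 2.2. Derivation of the lower bounds

We use the standard converse argument of channel coding (see Verdú & Han, 1994). Let $P_0,\dots,P_M$ be laws of the complete data, with $P_j\ll P_0$, and let $\ell_j=\ln(dP_j/dP_0)$. For every $z$,

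$$P_j(\hat m=j)\le P_j(\ell_j>z)+e^zP_0(\hat m=j).$$

Averaging over $j$ gives

$$\frac1M\sum_{j=1}^MP_j(\hat m=j)\le\max_jP_j(\ell_j>z)+\frac{e^z}M.\tag{7}$$

Suppose that $\ell_j/n\to c<\gamma$ in $P_j$-probability, uniformly in $j$. With $z=n(c+\gamma)/2$, the right side tends to zero. So for some $j$ the rule misses $j$ with high probability under $P_j$.

*Proof of Theorem 1(ii).* Take $(U,Y,W,W')$ in (4) with cost $c<\gamma$. Let $x=(u,w_1,\dots,w_M)$, and let $\mathcal F_m$ consist of the function $w_m$. Draw $(u,y)$ from the law of $(U,Y)$. Given $(u,y)$, draw the $w_m$ independently. Under $P_0$ they all have law $P_{W'|U=u}$. Under $P_j$ the law of $w_j$ is changed to $P_{W|U=u,Y=y}$. Then model $j$ has risk at most $r$, and all the others have risk at least $s$.

Put $D=E\,\mathrm{KL}(P_{W|U}\|P_{W'|U})<\infty$. Under $P_j$, each labeled point contributes to $\ell_j$ an independent integrable term of mean $I(Y;W|U)+D$. Each unlabeled point contributes one of mean $D$. The law of large numbers gives $\ell_j/n\to c$, and (7) applies. If $\nu=\infty$ then $D=0$, the unlabeled terms vanish, and the law of $x$ does not depend on $j$. $\square$

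*Proof of Theorem 2(ii).* Choose $\rho'>\rho$ with $\mathcal G_\nu(\rho')<\gamma$. Let $\Gamma$ be the minimizer in (6) for $\rho'$, and let $h$ be a unit eigenvector for its eigenvalue $1/\rho'$.

Under $P_0$, let $\zeta,Z,V_1,\dots,V_M$ be independent standard Gaussians. Under $P_j$, change the covariance of $(Z,V_j)$ to $\Gamma$. For a constant $t$, set

$$x=(\zeta,V_1,\dots,V_M),\qquad y=t\zeta+h_1Z,\qquad \mathcal F_m=\operatorname{span}\{t\zeta-h_2V_m\}.$$

As $t\to\infty$, $R_m$ tends to $E(h_1Z+h_2V_m)^2$. Under $P_j$ this is $1/\rho'$ for $m=j$ and $1$ otherwise. Fix $t$ so that $R_m/R_j>\rho$ for $m\ne j$.

Reveal $Z$ at the labeled points, which can only help the rule. Then $\ell_j/n\to J(\Gamma,\Gamma_{22})<\gamma$, and (7) applies. Finally, $R(\hat f_j)\to R_j$ in probability, since this is a fixed one-dimensional regression. If $\nu=\infty$ then $\Gamma_{22}=1$, so the law of $x$ does not depend on $j$. $\square$

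### 2.3. Remarks

1. With abundant unlabeled data we must have $a=1$ in (5). Hence
$$\rho^*(\gamma,\infty)=\frac1{1-\sqrt{1-e^{-2\gamma}}}.\tag{8}$$
This has the form $(1-c\sqrt{\,\cdot\,})^{-1}$ of the uniform convergence factor of Vapnik (1998). The quantity under the root is about $2(\ln M)/n$ for small $\gamma$, but it never reaches one.

2. Without unlabeled data the unique minimizer in (5) is $a=\theta$, and $\mathcal G_0=\frac12(\theta-1-\ln\theta)$. This is the exponent of the lower tail of a chi-square variable, so the union bound is sharp in that case. The term multiplied by $\nu$ is positive at $a=\theta$. Therefore $\rho^*(\gamma,\nu)<\rho^*(\gamma,0)$ for every $\nu>0$. A rule that draws its unlabeled points from a Parzen estimate of the training inputs is a rule with $N=0$. In the regime (3) it cannot match real unlabeled data in the worst case.

3. Put $\theta=1-\epsilon$ and $a=1-\delta$. To second order the expression in braces in (5) is $(1+\nu)\delta^2/2+\epsilon(\epsilon-\delta)$, which is smallest at $\delta=\epsilon/(1+\nu)$. Thus, as $\gamma\to0$,
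$$\rho^*(\gamma,\nu)-1\sim2\sqrt{\gamma\,\frac{1+\nu}{1+2\nu}}.$$
This is the value for a purely labeled sample of size $n+nN/(n+N)$.

4. The gain requires covariances *between* models. Suppose a rule sees the labeled sample and the exact covariance matrix of each model, and nothing else. This covers DEE with exact $\tilde C$, and any change of its penalty to account for $M$. Such a rule cannot beat $\rho^*(\gamma,0)$.

   Indeed, take the construction above for $\nu=0$, where $\Gamma=\operatorname{diag}(1,1/\rho')$ and $y=t\zeta$. Let the input consist only of the normalized basis functions
$$\varphi_m=\frac{t\zeta-V_m}{\sqrt{t^2+EV_m^2}}.$$
Every model has covariance $1$ under every $P_j$, so these covariances carry no information. Compare the laws of $\varphi_j$ given $y$ under $P_j$ and $P_0$. Their variances are of order $t^{-2}$, with ratio tending to $1/\rho'$. Their means differ by $O(t^{-2})|\zeta|$. The relative entropy per labeled point therefore tends to $\mathcal G_0(\rho')<\gamma$, and (7) applies for large fixed $t$.

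## 3. Application to model selection

We now prove part (i) of both theorems. In the Gaussian setting the rule will be invariant under rescaling of $y$. For its analysis we may therefore assume $R_*=\theta=1/\rho$ and put $r=\theta$, $s=1$. The goal in both settings is then $R(\hat f_{\hat m})<s$.

In the examples of Section 2.2, the bad models are independent of the label given a common part. An arbitrary collection need not have such a structure. The rule creates an approximate one from a few fitted functions, which we call *anchors*.

*Agreement test.* The test takes a list of functions $A$, one more function $g$, a block of labeled inputs and a block of unlabeled inputs.

- In the Gaussian setting, let $C_{emp}$ and $\tilde C$ be the second moment matrices of the vector $(A,g)$ on the two blocks. The test is passed if
$$(1-n^{-1/4})C_{emp}\preceq\tilde C\preceq(1+n^{-1/4})C_{emp}.$$
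- In the bounded setting, round predictions to a fixed finite subset of $\mathcal W$, specified in the appendix. The test is passed if the empirical laws of the rounded vector $(A,g)$ on the two blocks are within $n^{-1/4}$ in total variation.

If $\nu=0$, the test is always passed. If $\nu=\infty$, we keep only a sufficiently large constant multiple of $n$ unlabeled points.

*Anchored elimination method.* The parameters are $\beta\in(0,1)$ and integers $K$ and $B$, all independent of $n$. Reserve $\lceil\beta n\rceil$ labeled points for validation. From the others form $B$ blocks of equal size $k\sim(1-\beta)n/B$. Form also $B$ unlabeled blocks of size $l=\lfloor N/B\rfloor$. Let $g_m^j$ be the empirical minimizer in $\mathcal F_m$ on labeled blocks $1,\dots,j$, and put $H=\lceil n^2M^{2/B}\rceil$.

A branch of the computation has a set $S$ of surviving models and a list $A$ of anchors. Initially there is one branch, with $S=\{1,\dots,M\}$ and $A$ empty. In round $j=1,\dots,B$, each branch with $S\ne\emptyset$ does the following.

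1. Draw a *pool* of $H$ independent uniform indices from $S$. For each index $m$ in the pool, put $(m,j)$ on a common *short list*. If $j=B$, stop.
2. Split into one branch for each way of appending to $A$ zero or more functions $g_m^j$ with $m$ in the pool, subject to $|A|\le K$.
3. In each new branch, use the labeled and unlabeled blocks numbered $j+1$. Remove from $S$ every $m$ for which $(A,g_m^j)$ fails the agreement test. Rank the others by the empirical risk of $g_m^j$ on the labeled block. Keep the best $\lfloor M^{1-j/B}\rfloor$, or all of them if there are fewer.

Finally, find the pair $(\hat m,\hat\jmath)$ on the short list whose function $g_{\hat m}^{\hat\jmath}$ has the smallest validation error, and output $\hat m$.

A branch is specified by at most $K$ pairs, each consisting of a round and a position in the pool. The short list therefore has at most

$$BH(BH+1)^K=\exp\Big\{\Big(\frac{2(K+1)\gamma}B+o(1)\Big)n\Big\}\tag{9}$$

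entries. The essential point is that $K$ can be chosen before $B$, so that this exponent can be made arbitrarily small.

Several ingredients have precedents. Comparing fitted models with each other on labeled and unlabeled data is the idea of Schuurmans (1997). Elimination by rounds resembles sequential halving (Karnin, Koren, & Somekh, 2013). The bound on the number of anchors is an entropy or energy increment argument, as in Tao (2006) and Raghavendra and Tan (2012).

On a given pair of blocks, call $g$ *competitive* if $(A,g)$ passes the agreement test and the empirical risk of $g$ is at most $r+\eta$. In the next lemma, $g$ and the members of $A$ belong to the models and are fixed before the blocks are drawn.

**Lemma 1.** *Assume the hypothesis of Theorem 1(i) or 2(i). There are constants $0<\eta<(s-r)/2$, $\gamma'>\gamma$ and $K$, and for each $P$ a relation "$g$ is informative given $A$", with the following properties for all fixed $\beta$ and $B$.*

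*(a) If each member of a list is informative given its predecessors, the list has length at most $K$.*

*(b) Let $|A|\le K$. There is an event $\Omega_A$ of high probability such that, for large $n$,*
$$\Pr(\Omega_A\text{ holds and }g\text{ is competitive})\le e^{-\gamma'k}$$
*for every $g$ which is not informative given $A$ and has $R(g)\ge s-\eta$.*

*(c) If $|A|\le K$ and $R(g)\le r+\eta/2$, then $g$ is competitive with high probability.*

*These statements are uniform in $P$, $A$ and $g$.*

The appendix proves this lemma. The relation it provides is used only in the analysis.

We also need a classical fact. For all $\epsilon,\beta>0$ there is $c=c(\epsilon,\beta)>0$ with the following property. For one fixed model and $n'\ge\beta n$ independent labeled points,

$$|R_{emp}(f)-R(f)|\le\epsilon(1+R(f))\quad\text{for all }f\in\mathcal F_m\tag{10}$$

with probability at least $1-e^{-cn}$, once $n$ is large.

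In the bounded setting this follows from $d=o(n)$ and the VC bound (Vapnik, 1998, Chapter 5). That bound gives a failure probability of at most $4\exp\{d(\ln(2n'/d)+1)-c_0n'\}$, where $c_0>0$ depends only on $\epsilon$ and $\max L$. In the Gaussian setting, take an orthonormal basis of the span of $\mathcal F_m$ and $y$, of size $d'\le d+1$. The singular values of an $n'\times d'$ standard Gaussian matrix lie within $\sqrt{d'}+z$ of $\sqrt{n'}$ with probability at least $1-2e^{-z^2/2}$ (Davidson & Szarek, 2001). This gives (10).

When $\epsilon<1$ and the inequality in (10) holds for both $f$ and $g$,

$$R_{emp}(f)\le R_{emp}(g)\ \Longrightarrow\ R(f)\le\psi(R(g)),\qquad \psi(z)=\frac{(1+\epsilon)z+2\epsilon}{1-\epsilon}.\tag{11}$$

*Proof of Theorems 1(i) and 2(i).* Take $\eta,\gamma',K$ from Lemma 1. Choose $\beta$, then $\epsilon$, then $B\ge2$, such that

$$(1-\beta)\gamma'>\gamma,\qquad\psi(\psi(s-\eta))<s,\qquad\frac{2(K+1)\gamma}B<c(\epsilon,\beta).$$

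Let $m_*$ be a model with $R_{m_*}\le r$. By (10), applied with smaller constants, $R(g_{m_*}^j)\le r+\eta/2$ for all $j$ with high probability.

*Step 1. With high probability the short list contains a pair $(m,j)$ with $R(g_m^j)<s-\eta$.*

We follow a single branch, chosen with knowledge of $P$ but not of future blocks. Until such a pair has been listed, the branch will have the following properties at the start of round $j$:

- $m_*\in S$ and $|S|\le M^{1-(j-1)/B}$;
- each anchor is informative given its predecessors;
- $(S,A)$ depends only on blocks $1,\dots,j$ and on earlier pools.

These properties hold for $j=1$.

Call a subset of $S$ *large* if it has more than $M^{-2/B}|S|$ elements. Consider the sets

$$S_{good}=\{m\in S:R(g_m^j)<s-\eta\},\qquad S(A')=\{m\in S:g_m^j\text{ is informative given }A'\}.$$

Here $A'$ ranges over the extensions of $A$ by functions $g_m^j$, with total length at most $K$. There are at most $1+(M+1)^K$ such sets, all determined before the pool is drawn. The pool misses a given large set with probability at most $e^{-n^2}$. With high probability it therefore meets all those that are large.

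If $S_{good}$ is large, we are done. This is necessarily the case for $j=B$, because then $m_*\in S_{good}$ and $|S|\le M^{1/B}$.

Otherwise, as long as $S(A)$ is large, append to $A$ a function $g_m^j$ with $m$ in both $S(A)$ and the pool. By Lemma 1(a) this stops with $|A|\le K$. We follow the branch that made these choices. Now neither $S_{good}$ nor $S(A)$ is large.

The blocks numbered $j+1$ are independent of $S$, $A$ and all the $g_m^j$. By Lemma 1(b), the number $Q$ of competitive members of $S$ satisfies, conditionally on the past,

$$E[Q\mathbf 1_{\Omega_A}]\le|S|\big(2M^{-2/B}+e^{-\gamma'k}\big).$$

Markov's inequality and the choice of $\beta$ give

$$\Pr(Q>M^{1-j/B})\le\Pr(\Omega_A^c)+2M^{-1/B}+M^{1/B}e^{-\gamma'k}\longrightarrow0.$$

By Lemma 1(c), $m_*$ is competitive with high probability. Every index ranked before it is then competitive too. Its rank is therefore at most $Q$, and it survives. The three properties hold in round $j+1$. Since $B$ is fixed, Step 1 follows.

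*Step 2. Validation and refitting preserve the bound.*

Index the entries of the short list by branch, round and position in the pool. An entry $(m,j)$ is determined by blocks $1,\dots,j$ and the random draws of the rule. It is thus independent of the validation set, and also of the whole set of labeled points outside blocks $1,\dots,j$. Both sets have at least $\beta n$ points. By (9), the choice of $B$ and a union bound, with high probability (10) holds for $\mathcal F_m$ on both sets, for every entry $(m,j)$.

Step 1 and (11), applied on the validation set, give $R(g_{\hat m}^{\hat\jmath})\le\psi(s-\eta)$.

The function $\hat f_{\hat m}$ minimizes the total loss on all labeled points, and $g_{\hat m}^{\hat\jmath}$ minimizes it on the first $\hat\jmath$ blocks. On the remaining points, the loss of $\hat f_{\hat m}$ is therefore at most that of $g_{\hat m}^{\hat\jmath}$. A second use of (11) gives

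$$R(\hat f_{\hat m})\le\psi(\psi(s-\eta))<s.\qquad\square$$

*Remark: Models with a large common part.* In the choice of wavelet coefficients one often keeps all the coarse levels and selects a few fine coefficients. The dimension can then be proportional to $n$. In the Gaussian setting, let $\mathcal F_m=\mathcal F_0+\mathcal F_m'$, where

$$\dim\mathcal F_0=d_0,\qquad d_0/n\to\alpha<1,\qquad\dim\mathcal F_m'\le d=o(n).$$

We judge a model by its expected risk, which is the quantity that DEE estimates. It equals

$$\bar R(m)=ER(\hat f_m)=R_m\,\frac{n-1}{n-1-\dim\mathcal F_m}$$

(Breiman & Freedman, 1983; Leeb, 2008, Section 3.1).

**Corollary 1.** *For these collections the minimax value, in probability, of $\bar R(\hat m)/\min_m\bar R(m)$ is $\rho^*\big(\frac\gamma{1-\alpha},\frac\nu{1-\alpha}\big)$.*

Thus the common part costs exactly $d_0$ labels. With abundant unlabeled data the ratio is asymptotically $(1-\sqrt{1-M^{-2/(n-d_0)}})^{-1}$.

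*Proof.* The ratio equals $(1+o(1))R_{\hat m}/R_*$. Let $X$ be the $(n+N)\times d_0$ matrix of the values of a basis of $\mathcal F_0$. Choose, as a function of $X$, an orthonormal basis of the orthogonal complement of its range, whose first $n-d_0$ vectors are supported on the labeled rows. Take the inner products of these vectors with the column of values of each remaining basis function. For the labels use only the first $n-d_0$ vectors.

The components orthogonal to $\mathcal F_0$ in $L_2(P)$ are Gaussian and independent of $X$. So we obtain $n-d_0$ labeled and $N$ unlabeled independent observations of the problem with $\mathcal F_0$ projected out. That problem has the same $R_m$, and Theorem 2(i) gives the upper bound.

For the lower bound, start from the label $y$ and basis functions $\varphi_m$ of Theorem 2(ii), for these reduced sample sizes. Let $x_0$ be an independent standard Gaussian vector in $\mathbb R^{d_0}$, whose coordinates span $\mathcal F_0$. Use the label $y+b_0^Tx_0$ and the input $(x_0,(\varphi_m+b_m^Tx_0)_m)$. This does not change the $R_m$.

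Draw $b_0,\dots,b_M$ independently from $\mathcal N(0,\tau^2I)$ and, for each $n$, let $\tau\to\infty$. Consider the components of the data columns in the range of $X$, restricted to the labeled rows in the case of the labels. Their conditional law approaches, in total variation, a law that depends only on $X$ and $\tau$. The other components form the reduced sample. A rule for the large problem can therefore be simulated from the reduced sample, up to an error $o(1)$ in probability. The averaged bound (7) then gives $j$ and $b_0,\dots,b_M$ for which it fails. $\square$

## 4. Comparison of labeled and unlabeled data

*Gaussian least squares.* Table 1 lists values computed from (5). An unlabeled sample as large as the labeled one already gives about two thirds of the possible reduction in the ratio.

*Table 1.* The minimax approximation ratio $\rho^*(\gamma,\nu)$.

| $(\ln M)/n$ | $N=0$ | $N=n$ | $N\gg n$ |
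|---|---|---|---|
| 0.02 | 1.35 | 1.28 | 1.25 |
| 0.1 | 2.03 | 1.83 | 1.74 |
| 0.5 | 6.31 | 5.24 | 4.88 |

In the bounded setting, Theorem 1 says that the number of labels needed is asymptotically $(\ln M)/\mathcal C_\nu(r,s)$. Abundant unlabeled data therefore save the factor $\mathcal C_\infty/\mathcal C_0$.

*Absolute loss and classification.* Let $L(y,w)=|y-w|$ on $[0,1]$ or on $\{0,1\}$, and let $r<s\le1/2$. Write $\mathrm{kl}$ for the relative entropy of two Bernoulli laws. Then

$$\mathcal C_0(r,s)=\mathrm{kl}(r,s),\qquad\mathcal C_\infty(r,s)=\Psi(r,s):=r\ln\frac rs+(2s-r)\ln\Big(2-\frac rs\Big).\tag{12}$$

The saving tends to $2(1-s)$ as $r\to s$. At $r=0$, the constant $2\ln2$ in $\Psi$ also appears in the information bounds for Bayesian prediction of Haussler, Kearns and Schapire (1994).

For $\nu=0$, the cost in (4) is $\mathrm{KL}(P_{UYW}\|P_{UYW'})$. Drawing a Bernoulli variable with parameter $L$ and using data processing bounds it below by $\mathrm{kl}(r,s)$. Equality holds for $Y=0$ and Bernoulli $W,W'$.

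For $\nu=\infty$, let $U$ indicate an event of probability $2s$. Outside this event all variables vanish. On it, $Y,W,W'$ are fair bits, $W'$ is independent of $Y$, and $\Pr(W\ne Y)=r/(2s)$. The cost is $\Psi(r,s)$.

For the converse, extend $\Psi$ by zero to $r\ge s$. It is then convex, nonincreasing in $r$ and nondecreasing in $s$. Consider two bits whose product of marginals is $(q_{ij})$, and put $s_0=q_{01}+q_{10}$. Their joint law adds some $t$ to the diagonal entries and subtracts it from the other two. We claim that their mutual information is at least $\Psi(s_0-2t,s_0)$.

Only $t>0$ matters. Both sides and their first derivatives vanish at $t=0$, and their second derivatives satisfy

$$\frac1{q_{00}+t}+\frac1{q_{11}+t}+\frac1{q_{01}-t}+\frac1{q_{10}-t}\ge\frac4{s_0+2t}+\frac4{s_0-2t}.$$

The last two terms on the left are bounded by convexity. For the first two, note that $v=\sqrt{q_{00}q_{11}}=\sqrt{q_{01}q_{10}}$ satisfies $t\le v\le s_0/2$. For fixed $v\ge t$, their sum is nondecreasing in $q_{00}+q_{11}$, so it is at least $2/(v+t)$. This proves the claim.

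Apply the claim, given $U$, to the bits $\mathbf 1_{Y>z}$ and $\mathbf 1_{W>z}$, and average over $U$ and uniform $z\in[0,1]$. Data processing and Jensen's inequality give $I(Y;W|U)\ge\Psi(r,s)$.

*Quadratic loss with large predictions.* The catastrophic ratios reported by Chapelle et al. come from overfitted models, whose values can far exceed the labels. To describe this situation, let $|y|\le1$ and $|w|\le\Lambda$, with $\Lambda\ge1$ and $r<s\le1$. The argument used for (12), now with $Y=-1$, gives

$$\mathcal C_0(r,s)=\mathrm{kl}\Big(\frac r{(\Lambda+1)^2},\frac s{(\Lambda+1)^2}\Big)=O(\Lambda^{-2}).$$

For $\nu=\infty$, the variables $W$ and $W'$ have the same law given $U$. Put $s'=E(Y-W')^2\ge s$, so that $E\operatorname{Var}(W|U)\le s'$. The Cauchy–Schwarz and Pinsker inequalities give

$$s'-r\le2E\operatorname{Cov}(Y,W|U)\le2\sqrt{s'}\sqrt{2I(Y;W|U)}.$$

Hence $\mathcal C_\infty(r,s)\ge(s-r)^2/(8s)$ for every $\Lambda$. Here the saving is at least of order $\Lambda^2$, and so it is unbounded.

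## 5. Conclusion

Selection among exponentially many models has a sharp threshold, and formulas (4) and (5) locate it for every proportion of unlabeled data. In Gaussian regression, unlabeled points improve the threshold as soon as their number is proportional to $n$. The useful information lies in the joint behavior of different models, and a bounded number of anchors recovers it to any prescribed accuracy.

The results are asymptotic and concern the worst collection of a given size. They apply to rules that return one of the fitted models; combining models is a different problem, with faster rates (Juditsky, Rigollet, & Tsybakov, 2008). The constants in our rule have not been tuned for practical use. We also have not determined the exact ratio when the models differ from each other in a number of dimensions proportional to $n$.

## Appendix

**Proof of Lemma 1 in the bounded setting.**

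*Choice of constants.* Let $\mathcal K$ be the set of pairs $(p,q)$ of laws on $\mathcal Y\times\mathcal W$ with the same $Y$-marginal. It is compact and metrizable in the weak topology. For a law $\pi$ on $\mathcal K$, put

$$c_\nu(\pi)=\int\big[\mathrm{KL}(p\|q)+\nu\,\mathrm{KL}(p^W\|q^W)\big]\,d\pi,$$

where superscripts denote marginals. Let $\mathcal C_\nu^\eta$ be the infimum of $c_\nu(\pi)$ under the constraints

$$\int E_pL\,d\pi\le r+2\eta,\qquad\int E_qL\,d\pi\ge s-2\eta,\qquad\int\mathrm{KL}(q\|q^Y\otimes q^W)\,d\pi\le\eta.\tag{13}$$

For $\eta=0$ this is (4). Indeed, $p$ and $q$ are the laws of $(Y,W)$ and $(Y,W')$ given $U$, and conversely one may take $U=(p,q)$. The costs agree by the chain rule.

Fix $\gamma<\gamma'<\mathcal C_\nu(r,s)$ and put $\nu_\eta=\min(\nu,1/\eta)$. We claim that $\mathcal C_{\nu_\eta}^\eta>\gamma'$ for all small $\eta$. Otherwise take near-minimizers along a sequence $\eta\to0$, and a weak limit point $\pi$ of them. The loss is continuous and relative entropy is jointly lower semicontinuous. So $\pi$ satisfies (13) with $\eta=0$, and $c_{\nu'}(\pi)\le\gamma'$ for every finite $\nu'\le\nu$. Then $c_\nu(\pi)\le\gamma'$, which is a contradiction.

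Fix such an $\eta<(s-r)/2$. After discarding unlabeled points we may assume $\nu=\nu_\eta<\infty$. Choose measurable rounding maps $y\mapsto[y]$ and $w\mapsto[w]$, onto finite sets $\mathcal Y_0\subset\mathcal Y$ and $\mathcal W_0\subset\mathcal W$, which together change the loss by at most $\eta$. Call $g$ informative given $A$ if

$$I\big([y];[g(x)]\,\big|\,[A(x)]\big)>\eta.$$

*(a)* Each informative function lowers the conditional entropy of $[y]$ by more than $\eta$. So $K=\lceil\eta^{-1}\ln|\mathcal Y_0|\rceil$ suffices.

*(b)* Pad $A$ with constant functions to length $K$, and write $(U,Y,W)=([A(x)],[y],[g(x)])$. Its law $q$ lives on a fixed finite set. Let $\Omega_A$ be the event that the empirical law of $(U,Y)$ on the labeled block is within $n^{-1/4}$ of $q^{UY}$ in total variation. This event does not depend on $g$, and it has high probability.

Let $\hat p$ be the empirical law of $(U,Y,W)$ on the labeled block, and $\tilde p$ that of $(U,W)$ on the unlabeled block. The pair $(\hat p,\tilde p)$ has polynomially many possible values. Each has probability at most

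$$\exp\{-k\,\mathrm{KL}(\hat p\|q)-l\,\mathrm{KL}(\tilde p\|q^{UW})\}$$

(Dembo & Zeitouni, 1998, Section 2.1.1). When $\nu=0$ we omit $\tilde p$.

Suppose that (b) fails along a sequence of sample sizes and choices of $(P,A,g)$. Then there are values $(\hat p,\tilde p)$, compatible with $\Omega_A$ and with $g$ being competitive, such that

$$\mathrm{KL}(\hat p\|q)+\frac lk\,\mathrm{KL}(\tilde p\|q^{UW})\le\gamma'+o(1).$$

Pass to a subsequence along which $\hat p$ and $q$ converge, and call the limits $p$ and $q$. The event $\Omega_A$ gives $p^{UY}=q^{UY}$. If $\nu>0$, the agreement test gives $\tilde p\to p^{UW}$. Competitiveness and the assumptions on $g$ give

$$E_pL\le r+2\eta,\qquad E_qL\ge s-2\eta,\qquad I_q(Y;W|U)\le\eta.$$

Since $l/k\to\nu$, lower semicontinuity gives

$$\mathrm{KL}(p\|q)+\nu\,\mathrm{KL}(p^{UW}\|q^{UW})\le\gamma'.$$

Conditioning $p$ and $q$ on $U$ now yields a law $\pi$ that satisfies (13) and has $c_\nu(\pi)\le\gamma'$. This contradicts the choice of $\eta$.

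*(c)* On a fixed finite set, each empirical law in the agreement test is within $O_P(n^{-1/2})$ of the true law, uniformly. So the test is passed with high probability. The bound on the empirical risk follows from Hoeffding's inequality. $\square$

**Proof of Lemma 1 in the Gaussian setting.**

*Choice of constants.* By (5), $\mathcal G_\nu(\rho)\to\mathcal G_\infty(\rho)$ as $\nu\to\infty$. So we may assume $\nu<\infty$. When $\nu=0$, omit the variable $\tilde a$ and the condition on it in what follows.

Fix $\gamma<\gamma'<\mathcal G_\nu(\rho)$. For $0\le\eta<1$, put

$$\kappa_\eta=(\sqrt{\theta+\eta}+2\eta)^2,\qquad\Sigma_c=\begin{pmatrix}1&c\\c&1\end{pmatrix}.$$

Let $E_\eta$ be the set of pairs $(\Gamma_0,\tilde a)$, with $\Gamma_0\succeq0$ and $\tilde a\ge0$, such that for some $|c|\le\eta$ the matrix $\Gamma=\Sigma_c^{1/2}\Gamma_0\Sigma_c^{1/2}$ satisfies

$$|\Gamma_{11}-1|\le\eta,\qquad|\tilde a-\Gamma_{22}|\le\eta\,\Gamma_{22},\qquad\lambda_{\min}(\Gamma)\le\frac{1+\eta}{1-\eta}\,\kappa_\eta.\tag{14}$$

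These sets are closed and decrease to $E_0$ as $\eta\downarrow0$. The sublevel sets of $J$ are compact, so (6) gives

$$\inf_{E_\eta}J\longrightarrow\inf_{E_0}J=\mathcal G_\nu(\rho).$$

Fix $0<\eta<(1-\theta)/2$ such that $\inf_{E_\eta}J>\gamma'$ and $\kappa_\eta<(1-\eta)^2$. Fix also $\Lambda>1$ with $\frac12(\Lambda^{-1}-1+\ln\Lambda)>\gamma'$.

For the analysis only, attach to each labeled point an independent standard Gaussian $\xi$, and put $y'=y+\eta\xi$. Spans are taken in $L_2$. Call $g$ informative given $A$ if the following three conditions hold:

- $R(g)\le\Lambda$;
- $g\notin\operatorname{span}A$;
- the partial correlation of $g$ and $y'$ given $A$ exceeds $\eta$ in absolute value.

*(a)* After the first anchor, the conditional variance of $y'$ is at most $\Lambda+\eta^2$. Each further anchor multiplies it by at most $1-\eta^2$. It never falls below $\eta^2$. So $K=1+\lceil\eta^{-2}\ln(1+\Lambda/\eta^2)\rceil$ suffices.

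*(b)* Let $\Omega_A$ be the event that two things hold on the labeled block. First, the mean square of $\xi$ is at most $4$. Second, every variable in $\operatorname{span}(A,y')$ has mean square within a factor $1\pm\eta$ of its variance. This span has dimension at most $K+1$, so $\Omega_A$ has high probability.

Let $g$ be uninformative, with $R(g)\ge1-\eta$. If $\Omega_A$ holds and $g$ is competitive, the triangle inequality shows that the mean square of $y'-g$ is at most $\kappa_\eta$. We distinguish three cases.

Suppose first that $R(g)>\Lambda$. The empirical risk of $g$ has law $R(g)\chi_k^2/k$, and $\theta+\eta<1$. By Chernoff's bound, $g$ is competitive with probability at most

$$\Pr(\chi_k^2\le k/\Lambda)\le e^{-\gamma'k}.$$

Suppose next that $g\in\operatorname{span}A$. On $\Omega_A$, the mean square of $y'-g$ is at least $(1-\eta)^2>\kappa_\eta$. So $g$ is not competitive on $\Omega_A$.

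In the remaining case the partial correlation is at most $\eta$ in absolute value. Let $V$ be the component of $g$ orthogonal to $\operatorname{span}A$, scaled to unit variance. Then

$$y'-g=h_1Z+h_2V$$

for some $Z\in\operatorname{span}(A,y')$ of unit variance. Since $V$ is orthogonal to $A$, the correlation $c=EZV$ satisfies $|c|\le\eta$. Let $\Gamma$ be the second moment matrix of $(Z,V)$ on the labeled block, and let $\tilde a$ be the mean square of $V$ on the unlabeled block.

Suppose that $\Omega_A$ holds and $g$ is competitive. The first condition in (14) follows from $\Omega_A$. The second follows, for large $n$, from the agreement test, because $V\in\operatorname{span}(A,g)$. The third follows from

$$h^T\Gamma h\le\kappa_\eta,\qquad(1+\eta)\|h\|^2\ge h^T\Sigma_ch=R(g)+\eta^2\ge1-\eta.$$

Thus $(\Gamma_0,\tilde a)\in E_\eta$, where $\Gamma_0=\Sigma_c^{-1/2}\Gamma\Sigma_c^{-1/2}$.

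Now $k\Gamma_0$ is a standard Wishart matrix with $k$ degrees of freedom, and $l\tilde a$ is an independent $\chi_l^2$ variable. Their law does not depend on $P$, $A$ or $g$. At speed $k$, the normalized log moment generating function of $(\Gamma_0,\tilde a)$ converges to

$$-\tfrac12\ln\det(I-2\Theta)-\tfrac\nu2\ln(1-2\tau/\nu).$$

This function is finite near the origin, and its Legendre transform is $J$. The Gärtner–Ellis upper bound for closed sets (Dembo & Zeitouni, 1998, Theorem 2.3.6(a)) gives

$$\limsup\frac1k\ln\Pr\big((\Gamma_0,\tilde a)\in E_\eta\big)\le-\inf_{E_\eta}J<-\gamma'.$$

This proves (b).

*(c)* In an orthonormal basis of $\operatorname{span}(A,g)$, both matrices of the agreement test are $I+O_P(n^{-1/2})$, uniformly. So the test is passed with high probability. The empirical risk has law $R(g)\chi_k^2/k$, and is therefore at most $\theta+\eta$ with high probability. $\square$
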